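# Two generic operators stabilize the spectrum of any bounded Liouvillian

Claude

*Autonomous unpublished manuscript*

### Small singular values, bulk spectral density and relaxation with few decay channels

## Abstract

We study generators on $N\times N$ matrices in which as few as two operators are random: the Hamiltonian and one jump operator, or two jump operators. The rest is an arbitrary superoperator of bounded norm that preserves tracelessness. Suppose that the two operators have bounded means and carry complex Gaussian noise of strength $\omega\le1/2$. We prove that, on traceless matrices, the expected fraction of singular values below $\varepsilon$ is at most $C\varepsilon^{c/\log(1/\omega)}+Ce^{-cN}$. Two consequences follow.

First, for centered noise of fixed strength, the eigenvalue density converges to a Brown measure whenever the mixed moments of the generator and its adjoint converge. The limit is the same for all independent subgaussian entries with bounded densities and the complex Gaussian variances. It is unaffected by bounded changes of rank $o(N^2)$. This characterizes, though not in closed form, the bulk density of complex random Liouvillians with a random Hamiltonian and any fixed number of channels.

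Second, for Lindblad generators with Gaussian noise, the spectral gap $\Delta$ controls relaxation. With high probability, the distance to the steady state is at most $(N+t)^{C\log(1/\omega)}e^{-\Delta t}$ for all times $t\le e^{cN}$.

**Keywords:** open quantum system, Liouvillian operator, Brown measure, pseudospectrum, random matrix theory.

## 1 Introduction

### 1.1 Background and motivation

The eigenvalues of a Liouvillian are usually read as the decay rates and frequencies of an open quantum system. A Liouvillian of Lindblad form is a sum of terms

$$\mathcal C[H]\rho=-i[H,\rho],\qquad \mathcal D[W]\rho=W\rho W^\dagger-\tfrac12\{W^\dagger W,\rho\}.$$

Such a sum is rarely normal, and its eigenvalues can mislead.

For example, let $J=\sum_{j<N}|j+1\rangle\langle j|$. Almost all eigenvalues of $\mathcal D[J]$ equal $-1$. Its gap is $1/2$, although relaxation takes a time of order $N$. Adding the single entry $|1\rangle\langle N|$ to $J$ spreads the spectrum over the circle $|z+1|=1$. This is the Liouvillian skin effect [8]; see also [9].

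Sá's thesis [1] models generic dissipation by a random Hamiltonian and a fixed number $r$ of random jump operators. It asks which features of an open system do not depend on microscopic details. The first technical problem it leaves open is the spectral density inside the bulk, for which it proposes the nonholomorphic Green's function.

That function is computed with a regulator, which is removed after $N\to\infty$. For $\mathcal D[J]$ this order of limits gives the wrong density. Justifying it requires control of small singular values. With $r$ fixed, the $N^2\times N^2$ Liouvillian contains only $O(N^2)$ random numbers from which to obtain that control.

### 1.2 Objectives

The question of this paper is:

*How much randomness makes the spectrum of an arbitrary Liouvillian a reliable macroscopic quantity?*

For generators of bounded norm, we show that two complex random operators suffice, provided at least one is a jump operator. Specifically, we obtain:

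- A power-law bound on small singular values under Gaussian noise, uniform in the rest of the generator (Theorem 1). This is the main result.
- Existence along subsequences, universality and stability of the bulk density, for regular entry distributions and fixed noise strength (Theorem 2). For the complex ensemble of [1] at fixed effective coupling, the full sequence converges.
- A relaxation bound in terms of the gap, which remains useful for Gaussian noise polynomially small in $N$ (Theorem 3).

### 1.3 Outline

Section 2 reviews earlier work and Section 3 states the theorems. Section 4 proves the singular-value bound. Sections 5 and 6 apply it to the density and to the gap. Section 7 lists what remains open.

## 2 State of the art and methods

### 2.1 Random Liouvillians

For a number of channels of order $N^2$, free-probability models describe the lemon-shaped support [4], the density inside it [5], and the boundary in the presence of a Hamiltonian [6]. These models replace the recycling term $\sum_\ell W_\ell\rho W_\ell^\dagger$ by an $N^2\times N^2$ Ginibre matrix.

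For fixed $r$, the holomorphic moments were computed in [1, 2, 3]. They do not see the recycling term and do not determine a density in the plane. The recent study [7] still lists the fixed-$r$ density as a challenge.

### 2.2 Nonhermitian random matrices

Noise in all entries of an arbitrary matrix drives its eigenvalues to the Brown measure [12, 13]. Sparse noise also regularizes. For an $n\times n$ matrix, [14] obtains polynomial bounds from $n^{1+a}$ random entries and quasipolynomial bounds from $n\log^6n$. It also bounds eigenvalue spacings, which we do not. These perturbations do not preserve the Lindblad form.

Convergence to the Brown measure is known for polynomials in Ginibre matrices [15, 16] and in GUE matrices [17], with non-Gaussian extensions in [18]. There the number of random variables is of the order of the squared dimension. Here it is of the order of the dimension, and the deterministic part need not have any tensor structure.

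### 2.3 Method

Subharmonicity shows that many small singular values can be likely only if the noise barely couples the corresponding left and right singular vectors. We exclude this in two steps. Both vectors, viewed as matrices, must have rank of order $N$. The commutator of the left vector with a suitable random matrix must then have almost full rank. Together these facts force a coupling.

Several ingredients have precedents. Treating low-rank vectors first parallels the treatment of compressible vectors in [19]. Our complexification combines Herman's subharmonicity argument [20] with Gaussian rotations as in [21]. The dimension count is a quantitative relative of those for generic quiver representations [22].

## 3 Random Liouvillian operators

### 3.1 Notation

For a matrix $x$, let $\|x\|$ be the operator norm, $\|x\|_2$ the Hilbert–Schmidt norm, and $|x|_2=N^{-1/2}\|x\|_2$. Singular values are ordered as $s_1\ge s_2\ge\cdots$. We write $\mathcal N(X,t)$ for the number of singular values of $X$ that are at most $t$. Norms and singular values of superoperators refer to the Hilbert–Schmidt inner product.

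The traceless matrices form a space $\mathcal K_0$ of dimension $n=N^2-1$, with orthogonal projection $\Pi$. Every Liouvillian preserves $\mathcal K_0$. Restricting to it removes one zero eigenvalue.

A *Ginibre block* has at most $N$ rows and columns and independent centered complex Gaussian entries of variance $1/N$. GUE matrices have the same variance.

### 3.2 Main results

Fix $\Lambda\ge1$. Let $0<\omega\le1/2$ and $\omega_1,\omega_2\in[\omega,\Lambda]$. Consider either of the following:

- **(a)** $\mathcal R=\mathcal C[H]+\mathcal D[W_2]$, with $H=H^0+\omega_1G_1$ and $G_1$ from the GUE.
- **(b)** $\mathcal R=\mathcal D[W_1]+\mathcal D[W_2]$, with $W_1=W_1^0+\omega_1G_1$ and $G_1$ Ginibre.

In both cases $W_2=W_2^0+\omega_2G_2$, with $G_2$ an independent Ginibre matrix. The means $H^0=H^{0\dagger}$ and $W_j^0$ are deterministic, of norm at most $\Lambda$. In Theorems 1 and 3 and their proofs, the constants $C,c>0$ depend only on $\Lambda$.

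**Theorem 1 (small singular values).** *Let $\mathcal A$ be any linear map on $\mathcal K_0$ with $\|\mathcal A\|\le\Lambda$, and let $\mathcal M=\mathcal A+\mathcal R|_{\mathcal K_0}$. For all $\varepsilon>0$,*

$$\frac1n\,\mathbb E\,\mathcal N(\mathcal M,\varepsilon)\le C\varepsilon^{c/\log(1/\omega)}+Ce^{-cN}.$$

In particular, $s_n(\mathcal M)\ge N^{-C\log(1/\omega)}$ with probability tending to one.

For the density, consider

$$\mathcal L_N=\mathcal A_N+\alpha\,\mathcal C[H]+\gamma\sum_{\ell=1}^r\mathcal D[W_\ell].\tag{1}$$

The parameters $\gamma>0$, $\alpha\ge0$ and $r\ge1$ are fixed, and **$r\ge2$ if $\alpha=0$**. The *backgrounds* $\mathcal A_N$ are deterministic superoperators of uniformly bounded norm that preserve $\mathcal K_0$.

The entries are *admissible* if the real coordinates of $\sqrt NH$ and $\sqrt NW_\ell$ are independent, centered and uniformly subgaussian, with uniformly bounded densities and the GUE and complex Ginibre variances.

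Let $\mathsf L$ be an element of a von Neumann algebra with tracial state $\tau$. Its *Brown measure* [10] is $\varrho=\frac1{2\pi}\nabla^2U$, where

$$U(z)=\lim_{w\downarrow0}\tfrac12\,\tau\log\big[(\mathsf L-z)^\dagger(\mathsf L-z)+w^2\big].\tag{2}$$

This is the density produced by the nonholomorphic Green's function.

**Theorem 2 (bulk density).** *Let $\varrho_N$ be the empirical eigenvalue distribution of (1), with admissible entries.*

*(i) Suppose that, for Gaussian entries, the expected normalized trace of each word in $\mathcal L_N,\mathcal L_N^\dagger$ converges to the trace of the same word in $\mathsf L,\mathsf L^\dagger$. Then, for all admissible entries, $\varrho_N$ converges weakly in probability to the Brown measure of $\mathsf L$. Every subsequence has a further subsequence along which the hypothesis holds.*

*(ii) Suppose that two backgrounds satisfy $N^{-2}\,\mathrm{Tr}\,|\mathcal A_N-\mathcal A_N'|^2\to0$, as when their difference has rank $o(N^2)$. Then $\varrho_N-\varrho_N'\to0$ weakly in probability.*

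*(iii) Let $\mathcal A_N$ be a Liouvillian with a fixed number of jump operators. Suppose that its Hamiltonian and jump operators are uniformly bounded and converge jointly in $*$-moments to $h_0,v_1,\dots,v_m$. Then (i) holds with*

$$\mathsf L=-i(k\otimes1-1\otimes k^\dagger)+\sum_v v\otimes v^\dagger,\qquad k=h_0+\alpha s-\frac i2\sum_v v^\dagger v.\tag{3}$$

*Here $v$ runs over $v_1,\dots,v_m,\sqrt\gamma c_1,\dots,\sqrt\gamma c_r$. The standard semicircular element $s$ and standard circular elements $c_\ell$ are free from each other and from $(h_0,v_j)$. The second tensor factor is the opposite algebra.*

By (ii), the open and periodic chains of Section 1.1 acquire the same density once two random channels of any fixed strength are added.

**Theorem 3 (relaxation).** *Let $\mathcal L=\mathcal A+\mathcal R$, where $\mathcal A$ is any Liouvillian with $\|\mathcal A\|\le\Lambda$ and $\mathcal R$ is as in (a) or (b). Let $\Delta=-\max\operatorname{Re}\operatorname{spec}(\mathcal L|_{\mathcal K_0})$. With probability at least $1-C/N$, all density matrices $\rho,\rho'$ satisfy, in trace norm,*

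$$\|e^{t\mathcal L}(\rho-\rho')\|_1\le(N+t)^{C\log(1/\omega)}e^{-\Delta t}\qquad(0\le t\le e^{cN}).$$

## 4 Small singular values

This section proves Theorem 1. We may take $N$ large. We may also take $\omega_1=\omega_2=\omega$, by splitting off the excess noise, conditioning on it and enlarging $\Lambda$.

GUE matrices and Ginibre blocks have expected norm at most $3$, and norm at most $3$ outside an event of probability $Ce^{-cN}$. We also use the min-max inequality

$$s_{i+j-p}(XY)\ge s_i(X)s_j(Y)\qquad\text{for }p\times p\text{ matrices and }i+j>p.\tag{4}$$

Throughout, $\delta=1/800$ and $\zeta=10^{-5}\delta^3$.

### 4.1 Gaussian estimates

**Lemma 4.** *Let $G$ be a $p\times q$ Ginibre block. Let $\Theta,D,Q,A$ be deterministic, $0<t\le1$ and $K\ge1$.*

*(i) $\mathbb E\,e^{-N\|G\Theta-D\|_2^2}\le\det(1+\Theta^\dagger\Theta)^{-p}$.*

*(ii) If $u\ge0$ is an integer and $p\ge q+u+N/100$, then*
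$$\mathbb E\det\big(1+|GQ+A|^2\big)^{-u}\le C^{qN}\prod_i\max(1,s_i(Q))^{-2u}.$$

*(iii) Let $F_0\subset\mathbb C^p$ have dimension $f$. A uniformly random subspace $F$ of that dimension satisfies $\|P_F-P_{F_0}\|\le t$ with probability at least $C^{-N^2}t^{2f(p-f)}$.*

*(iv) Let $x$ be $N\times N$, of rank at most $b$ and norm at most $K$. Let $X_1,X_2$ be independent Ginibre blocks of sizes $N\times b$ and $b\times N$. Then*
$$\mathbb P\big(\|X_1X_2-x\|\le t,\ \|X_1\|,\|X_2\|\le C_K\big)\ge C_K^{-N^2}t^{2b(2N-b)}.$$

*(v) If $p=q$, then $\mathbb P\big(\|G+A\|\le K,\ \mathcal N(G+A,t)\ge k\big)\le(CK^2)^{N^2}t^{2k^2}$.*

*Proof.* (i) Rotate $\Theta$ to diagonal form. For one entry $g$, use $\mathbb Ee^{-N|sg-y|^2}\le(1+s^2)^{-1}$.

(ii) Restrict to the right singular vectors of $Q$ with $s_i>1$. The determinant is at least $\prod_{s_i>1}s_i^2$ times the Gram determinant of at most $q$ independent shifted Gaussian columns. The latter is a product of successive squared distances. Given the earlier columns, each squared distance stochastically dominates $\mathrm{Gamma}(p-q)/N$. Its moment of order $-u$ is therefore at most $(N/(p-q-u))^u\le100^N$.

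(iii) and (iv). If $\|A\|\le K$, the substitution $G=A+tx/3$ with $\|x\|\le3$ gives
$$\mathbb P(\|G-A\|\le t)\ge\tfrac12e^{-(K+1)^2N^2}(t/3)^{2pq}.$$
For (iii), realize $F$ as the range of a $p\times f$ block. Require its $F_0$ part to be within $1/2$ of the identity and the rest to have norm at most $t/C$.

For (iv), write $x=(A,0)$ and $X_2=(X',X'')$ in a suitable basis, with $X'$ square. Require $\|X'-1\|\le1/2$, $\|X''\|\le t/C_K$ and $\|X_1-AX'^{-1}\|\le t/C_K$.

(v) On the stated event, (iii) shows that a random $k$-dimensional $F$ satisfies $\|(G+A)P_F\|\le2t$ with probability at least $C^{-N^2}(t/K)^{2k(p-k)}$. For fixed $F$, part (i) and Markov's inequality bound the probability of this inequality by $e^{4Nk}t^{2kp}$. Apply Fubini's theorem. ∎

### 4.2 The complexified ensemble

Both cases can be written as

$$\mathcal R\rho=\sum_{j=1,2}\Big(W_j\rho Y_j-\tfrac12\{Y_jW_j,\rho\}\Big).$$

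Here $Y_j=W_j^\dagger$, except that in case (a) we set $W_1=2\cdot\mathbb 1$ and $Y_1=iH$.

Fix $0<\eta\le1/2$. Replace the vector $g$ of standard real Gaussian coordinates of $G_1,G_2$ by $g+\eta\xi$, where $\xi$ is an independent standard complex Gaussian vector. This adds independent Ginibre matrices, multiplied by $\omega\eta$, to $Y_1,Y_2,W_2$, and in case (b) also to $W_1$. Indeed, for independent GUE matrices $A,B$, complexification adds independent Ginibre noises to $(A+iB)/\sqrt2$ and $(A-iB)/\sqrt2$.

We call $g$ the *real noise* and $\xi$ the *complex noise*. The next lemma will remove the latter.

**Lemma 5.** *Let $P$ be a vector-valued polynomial of degree at most $m$ whose norm is bounded below by a positive number. Then*
$$0\le\mathbb E\log\|P(g+\eta\xi)\|-\mathbb E\log\|P(g)\|\le m\eta.$$

*Proof.* Let $g'$ be an independent copy of $g$. The function $\theta\mapsto\log\|P(g\cos\theta+g'\sin\theta)\|$ is subharmonic and periodic. Its average over $\operatorname{Re}\theta$ is therefore convex in $t=\operatorname{Im}\theta$. By rotation invariance, the expectation of this average is
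$$\phi(t)=\mathbb E\log\|P(g\cosh t+ig'\sinh t)\|.$$
Thus $\phi$ is convex, even and at most $m|t|+O(1)$. Hence $0\le\phi(t)-\phi(0)\le m|t|$. For $\sinh t=\eta/\sqrt2$, the argument of $P$ has the law of $g+\eta\xi$. ∎

Until the last step of Section 4.5, all operators are complexified. The transpose of $\mathcal R$ for the pairing $\mathrm{Tr}(\lambda\rho)$ is
$$\mathcal R'\lambda=\sum_j\Big(Y_j\lambda W_j-\tfrac12\{Y_jW_j,\lambda\}\Big).$$
Let $\mathcal A'$ be the transpose of $\mathcal A$ on $\mathcal K_0$. We extend $\mathcal M$ and its transpose to all matrices by
$$\mathcal M=\mathcal A\Pi+\mathcal R,\qquad\mathcal M'=\mathcal A'\Pi+\Pi\mathcal R'.$$
Note that $\mathcal M'\mathbb 1=0$. Singular values of $\mathcal M$ always refer to $\mathcal K_0$.

Let $\mathcal M\rho_i=s_iu_i$ be a singular value decomposition, and put $\lambda_i=u_i^\dagger$. Then $\mathcal M'\lambda_i=s_i\rho_i^\dagger$. Project two fresh Ginibre matrices onto the spans of $\{\rho_i:s_i\le\varepsilon\}$ and $\{\lambda_i:s_i\le\varepsilon\}$, and call the results $\rho$ and $\lambda$. Define
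$$Z_j=Z_j(\lambda,\rho)=\lambda W_j\rho-\tfrac12W_j\{\lambda,\rho\}.$$

**Lemma 6.** $\ \mathbb E\big(|Z_1|_2^2+|Z_2|_2^2\big)\le4\varepsilon^2/(\omega\eta)^2$.

*Proof.* Condition on everything except the complex noise in $Y_1,Y_2$. Its entries $y_a$ have variance $v=\omega^2\eta^2/N$, and $\mathcal M=\mathcal M_0+\sum_ay_aE_a$. For $f(y)=\log\det(\mathcal M^\dagger\mathcal M+\varepsilon^2)$, differentiation gives
$$\partial_a\bar\partial_af=\sum_{i,l}\frac{\varepsilon^2\,|\mathrm{Tr}(\lambda_iE_a\rho_l)|^2}{(s_i^2+\varepsilon^2)(s_l^2+\varepsilon^2)}.$$

The function $f$ is plurisubharmonic, so $\mathbb Ef$ is convex in $\log v$. It is also at most $n\log v+O(1)$ as $v\to\infty$. Hence, by the heat equation,
$$v\,\mathbb E\sum_a\partial_a\bar\partial_af=v\frac{d}{dv}\mathbb Ef\le n.$$

A variation $\dot Y_j$ changes $\mathrm{Tr}(\lambda\mathcal R\rho)$ by $\mathrm{Tr}(\dot Y_jZ_j(\lambda,\rho))$. Keeping only $s_i,s_l\le\varepsilon$, we get
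$$\mathbb E\sum_j\sum_{s_i,s_l\le\varepsilon}\|Z_j(\lambda_i,\rho_l)\|_2^2\le4\varepsilon^2n/v.$$
By bilinearity, the expectation in the lemma is $N^{-3}$ times the left side. ∎

### 4.3 Approximate null vectors I. Extensive rank

**Proposition 7.** *With probability at least $1-Ce^{-cN}$, the following holds for $\mathcal B=\mathcal M$ and $\mathcal B=\mathcal M'$. If $0<\beta\le1/2$, $\|x\|\le1$ and $|x|_2\ge\beta$, then*
$$|\mathcal Bx|_2+s_{\lceil\delta N\rceil}(x)\ge\omega^{C\log(1/\beta)}.$$

*Proof.* Condition on the complex noise. We first show that, for a suitable $\theta=\omega^C$ and with the stated probability,

$$\|\mathcal Bx\|_2\ge\theta\sqrt j\,s_{\lceil j/2\rceil}(x)\quad\text{whenever }\operatorname{rank}x\le j,\ \ 1\le j\le N/400.\tag{5}$$

*Step 1: a net.* Put $k=2j$. Scale a counterexample so that $s_{\lceil j/2\rceil}(x)=1/\theta$. Then $\|\mathcal Bx\|_2\le\sqrt j$. Write $x=UBU^\dagger$, where $U$ is an $N\times k$ isometry and
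$$BB^\dagger+B^\dagger B=\operatorname{diag}(\tau_i^2),\qquad\tau_1\ge\tau_2\ge\cdots.$$
Let $q_i$ be the least power of two that is at least $\max(1,\tau_i)$. Then $q_i\ge1/\theta$ for $i\le\lceil k/4\rceil$.

For each sequence $q$, partition the pairs $(U,B)$ with that sequence into cells. Within a cell, column $i$ of $U$ varies by at most $1/q_i$, and row $i$ of $B$ by at most $1$. At most $\prod_i(Cq_i)^{2N+2k}$ cells are needed. For two pairs in one cell,
$$\|x-x'\|_2\le\|(U-U')B\|_2+\|B-B'\|_2+\|B'(U-U')^\dagger\|_2\le3\sqrt k.$$
Fix one representative per cell. On the event $\|\mathcal B\|\le C$, a counterexample yields a representative with $\|\mathcal Bx\|_2^2\le Ck$.

*Step 2: one representative.* Decompose $\mathbb C^N=E_0\oplus E_1\oplus E_2$, with $E_0=\operatorname{ran}U$ and $\dim E_1=p_1=\lfloor N/4\rfloor$. Superscripts denote blocks, and $\perp$ stands for $E_1\oplus E_2$. We use three disjoint off-diagonal blocks of $\mathcal Bx$, which $\Pi$ does not affect.

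The $(1,2)$ block is $W_2^{10}BY_2^{02}$ for $\mathcal M$ and $Y_2^{10}BW_2^{02}$ for $\mathcal M'$, plus terms independent of $G_2$. The two outer factors are independent shifted Ginibre blocks times $\omega$. Apply Lemma 4(i) to the left factor and Lemma 4(ii) to the right one. Uniformly in $G_1$,
$$\mathbb E_{G_2}e^{-N\|(\mathcal Bx)^{12}\|_2^2}\le\omega^{-CkN}\prod_i\max(1,s_i(B))^{-2p_1}\le\omega^{-CkN}\prod_iq_i^{-p_1}.$$
The last step uses $\tau_{2i}\le\tau_{2i-1}\le\sqrt2\,s_i(B)$.

Next, place the $(\perp,0)$ block beside the adjoint of the $(0,\perp)$ block. The result is $G\Theta-D$, where $G$ is a Ginibre block with $N-k$ rows:

- In case (a), $G=G_1^{\perp0}$ and $\Theta=\pm i\omega\,(B\ \ B^\dagger)$.
- In case (b), $G=(G_1^{\perp\perp})^\dagger$ and $\Theta=-\frac12\omega^2G_1^{\perp0}(B\ \ B^\dagger)+A$, with $A$ deterministic. This comes from $-\frac12\{Y_1W_1,x\}$.

In both cases $G$ is independent of $\Theta$, $D$ and the $(1,2)$ block. The singular values of $(B\ \ B^\dagger)$ are the $\tau_i$.

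Integrate first over $G$ by Lemma 4(i), lowering the exponent $N-k$ to $p_0=\lfloor0.98N\rfloor$. Then integrate over $G_2$. In case (b), integrate last over $G_1^{\perp0}$ by Lemma 4(ii), which applies since $k\le N/200$. With Markov's inequality, this gives
$$\mathbb P(\|\mathcal Bx\|_2^2\le Ck)\le\omega^{-CkN}\prod_iq_i^{-2p_0-p_1}\le\omega^{-CkN}\prod_iq_i^{-2.2N}.$$

The union bound over cells and sequences $q$ is at most
$$\omega^{-CkN}\sum_q\prod_iq_i^{-N/10}\le\omega^{-CkN}\,2^k\,\theta^{kN/40}.$$
This is at most $e^{-kN}$ if $\theta$ is a large enough power of $\omega$. Summing over $j$ proves (5).

*Step 3: iteration.* Let $x$ be as in the proposition, and let $t_j$ be its $|\cdot|_2$-distance to the matrices of rank at most $j$. Then $t_{\lfloor j/2\rfloor}\le t_j+\sqrt{j/N}\,s_{\lceil j/2\rceil}(x)$. Applying (5) to the best approximation of rank $j$ gives
$$t_{\lfloor j/2\rfloor}+|\mathcal Bx|_2\le\omega^{-C}\big(t_j+|\mathcal Bx|_2\big).$$
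Start at $j=\lceil\delta N\rceil$, where $t_j\le s_j(x)$. After $O(\log(1/\beta))$ halvings we have $j\le\beta^2N/4$, and there $t_j\ge\beta-\sqrt{j/N}\ge\beta/2$. ∎

### 4.4 Approximate null vectors II. The commutator

Outside an event of probability $Ce^{-cN}$, there is a matrix $S$, depending only on $W_1$, with
$$\operatorname{rank}(S-W_1)\le\zeta N,\qquad\|S\|\le C,\qquad\|S^{-1}\|\le\omega^{-C}.$$
In case (a), take $S=W_1$. In case (b), Lemma 4(v) applied to $W_1/\omega$ gives $\mathcal N(W_1,\omega^C)\le\zeta N$, and we raise those singular values to $\omega^C$. Put $T=W_2S^{-1}$.

**Proposition 8.** *There is a constant $\kappa\ge1$ such that, for each $0<\vartheta\le\omega\eta$, the following holds with probability at least $1-Ce^{-cN}$. If*
$$\|\lambda\|\le1,\qquad s_{\lceil\delta N\rceil}(\lambda-z)>\vartheta\ \text{ for all }z\in\mathbb C,\qquad|\mathcal M'\lambda|_2\le\vartheta^\kappa,$$
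*then $\mathcal N([\lambda,T],\vartheta^\kappa)<\delta N/2$.*

*Proof.* We work on the event that $S$ exists and all noise matrices have norm at most $3$. Condition on the real noise and on $W_1$.

*Step 1: normal form.* Put
$$Y=Y_2,\qquad K=-\tfrac12(Y_1+YT),\qquad\mu=2\lambda-S\lambda S^{-1}.$$
Replacing $W_1$ by $S$ in $\mathcal R'\lambda$ leaves a remainder $R$ of rank at most $3\zeta N$. The projection $\Pi$ adds a term $a\mathbb 1$. Substituting $W_2=TS$ and $Y_1=-2K-YT$, we find

$$(\mathcal M'\lambda)S^{-1}=Y[\lambda,T]+\lambda K-K\mu+D,\qquad D=(\mathcal A'\Pi\lambda+R+a\mathbb 1)S^{-1}.\tag{6}$$

On our event, $\|T\|\le\omega^{-C_0}$, and $\|R\|,|a|\le C$ whenever $\|\lambda\|\le3$.

The matrix $T$ is Gaussian with covariance at least $(\omega\eta/\|S\|)^2/N$. Given $T$, the pair $(K,Y)$ is Gaussian with covariance at least $(\omega\eta)^2/(N(3+\|T\|)^2)$. Let $\sigma\le\vartheta^{C_1}$, with $C_1$ large. Then $T$ is $\sigma$ times a Ginibre matrix plus an independent shift. Given $T$ with $\|T\|\le\omega^{-C_0}$, the same holds for $(K,Y)$, with two independent Ginibre matrices.

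*Step 2: choice of scale.* Suppose that $\lambda$ is a counterexample. Define
$$d(t)=\max_z\mathcal N(\lambda-z,t),\qquad f(t)=\mathcal N([\lambda,T],t).$$
Let $t_0=\vartheta^{C_1}$ and $t_{l+1}=t_l^M$, where $M\ge4$ is chosen at the end. Put $\kappa=C_1M^{\lceil2/\zeta\rceil+1}$.

Both functions are monotone with values in $[0,N]$. So for some $l\le\lceil2/\zeta\rceil$, each drops by at most $\zeta N$ between $\sigma=t_l$ and $h=t_{l+1}$. Set $d=d(h)$ and $f=f(h)$. The assumptions give
$$d\le(1-\delta)N,\qquad f\ge\delta N/2.$$

Subtract from $\lambda$ a maximizing scalar, which can be taken of modulus at most $2$. This changes neither $\mathcal M'\lambda$ nor $[\lambda,T]$. Now $\lambda$ is within $h$ of a matrix of rank at most $N-d$. Let $F$ be the span of the $f$ lowest right singular vectors of $[\lambda,T]$.

*Step 3: witnesses.* For fixed $l,d,f$, call an arbitrary tuple $(\lambda,F,R,a)$ with $\dim F=f$ a *witness* if, with $\mu$ and $D$ as in Step 1:

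- (W1) $\mathcal N(\lambda-z,\sigma/2)\le d+\zeta N$ for all $z$.
- (W2) $|[\lambda,T]P_F|_2\le h/\sigma$.
- (W3) $\|T\|\le\omega^{-C_0}$ and $\mathcal N([\lambda,T],\sigma/2)\le f+\zeta N$.
- (W4) $|(\lambda K-K\mu+D)P_F|_2\le h/\sigma$.
- (W5) $|Y[\lambda,T]+\lambda K-K\mu+D|_2\le h/\sigma$.

By (6), the tuple of the counterexample satisfies (W2), (W4) and (W5) with $\omega^{-C}h$ on the right. It satisfies the two counting bounds with $\sigma$ in place of $\sigma/2$. All Lipschitz constants involved are at most $\omega^{-C}$. So, for $C_1$ large, every tuple whose $\lambda,P_F,R,a$ are within $2h$ of it in operator norm is a witness.

Define a reference measure on tuples by choosing the four components independently. Take $\lambda$ and $R$ as in Lemma 4(iv), with inner dimensions $N-d$ and $\lfloor3\zeta N\rfloor$, and restrict to factors of norm at most $C$. Take $F$ uniform and $a$ standard complex Gaussian. By Lemma 4(iii) and (iv), a counterexample forces the witnesses to have measure at least

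$$C^{-N^2}h^{2E},\qquad E=(N^2-d^2)+f(N-f)+7\zeta N^2.\tag{7}$$

Say that an event has *cost* $u$ if its probability is at most $\sigma^{-CN^2}h^{2u}$, with $C$ independent of $M$.

*Step 4: a Sylvester estimate.* Fix $\lambda$ satisfying (W1), a subspace $F$ of dimension $f$, and any matrices $\mu,D,X_0$. Let $X=X_0+\sigma G$ with $G$ Ginibre, and put $b=N-d-\zeta N$. We claim that

$$|(\lambda X-X\mu+D)P_F|_2\le h/\sigma\tag{8}$$

has cost $fb$. If moreover $s_m(P_F^\perp\mu P_F)\ge h^{\delta/8}$, it has cost $fb+m(d-\delta N/8)$.

The first claim is the case $m=0$ of the following argument. Let $v_1,\dots,v_m\in F$ and $u_1,\dots,u_m\in F^\perp$ be the top right and left singular vectors of $P_F^\perp\mu P_F$. Let $e_1,\dots,e_{f-m}$ be a Schur basis for the compression of $\mu$ to $F\ominus\operatorname{span}(v_j)$, with diagonal entries $z_i$. Note that $\mu e_i\perp u_j$.

Condition on $G$ on the orthogonal complement of all the $e_i$ and $u_j$. Reveal $Ge_1,Ge_2,\dots$ in order, and then the $Gu_j$. The matrix in (8) maps
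$$e_i\mapsto\sigma(\lambda-z_i)Ge_i+(\text{known}),\qquad v_j\mapsto-\sigma s_j\,Gu_j+(\text{known}),$$
where $s_j\ge h^{\delta/8}$.

Integrate the weight $\exp(-N\sigma^2h^{-2}\|\cdot\|_2^2)$ one column at a time, in reverse order. By Lemma 4(i) and (W1), each $e_i$ contributes at most $(2h/\sigma^3)^{2b}$. Each $v_j$ contributes at most $(h^{1-\delta/8}/\sigma^2)^{2N}$. Markov's inequality adds a factor $e^{N^2}$. The cost is $(f-m)b+mN(1-\delta/8)$, which proves the claim.

*Step 5: the count.* Fix a tuple satisfying (W1). Then (W2) has cost $fb$. Given $T$ satisfying (W3), condition (W4) has cost $fb$. Given also $K$, condition (W5) has cost $N(N-f-\zeta N)$, by Lemma 4(i). Integrate over the reference measure and divide by (7). The existence of a counterexample with these $l,d,f$ has cost

$$2fb+N(N-f-\zeta N)-E\ \ge\ (d-f)^2-10\zeta N^2.\tag{9}$$

If $|d-f|\ge\delta N/4$, this is at least $\zeta N^2$.

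*Step 6: the balanced case.* Suppose that $|d-f|<\delta N/4$, and put $m=\lfloor\delta N/8\rfloor$. Then $d\ge\delta N/4$, and $f$, $N-f$ and $N-d$ are all at least $3m$. For tuples with $s_m(P_F^\perp\lambda P_F)\ge h^{\delta/8}$, Step 4 raises the cost of (W2) by at least $m^2$.

The remaining tuples have small reference measure. Given $F$, a $3m\times3m$ submatrix of $P_F^\perp\lambda P_F$ equals $AB$, where $A$ and $B$ are independent Ginibre blocks with inner dimension $N-d$. Write $B=Q|B|$ with $Q$ an isometry, and let $B_0$ be the top square block of $B$. Both $AQ$ and $B_0$ are square Ginibre blocks. By (4),
$$s_m(P_F^\perp\lambda P_F)\ge s_{2m+1}(AQ)\,s_{2m+1}(B_0).$$
So, for the remaining tuples, one of the two blocks has $m$ singular values below $h^{\delta/16}$. By Lemma 4(v), these tuples have measure at most $C^{N^2}h^{2\delta m^2/16}$.

In both parts of the integral, (9) thus improves by at least $\delta m^2/16\ge\delta^3N^2/2000$. The total cost is again at least $\zeta N^2$.

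Finally, choose $M$ so large that $\sigma^{-CN^2}h^{2\zeta N^2}\le\sigma^{N^2}$, and sum over the $O(N^2)$ choices of $l,d,f$. ∎

### 4.5 Proof of Theorem 1

Let $\vartheta=\eta^{C_2\log(1/\omega)}$, with $C_2$ large. In particular $\vartheta\le\omega\eta$. Suppose that $\varepsilon\le\vartheta^\kappa$. Consider the event that the conclusions of Propositions 7 and 8 hold, all noise matrices have norm at most $3$, and $k=\mathcal N(\mathcal M,\varepsilon)\ge\eta N^2$.

Take $\rho,\lambda$ as in Lemma 6. Given $\mathcal M$, Jensen's inequality gives $\mathbb E\|\rho\|\le3$. Also, $N^2|\rho|_2^2$ has the $\mathrm{Gamma}(k)$ law, so it is below $k/10$ with probability at most $1/4$. The same holds independently for $\lambda$. With conditional probability at least $1/4$, therefore,
$$\|\rho\|,\|\lambda\|\le12,\qquad|\rho|_2^2,|\lambda|_2^2\ge\eta/10.$$

Divide both matrices by $12$, which only decreases the norms of the $Z_j$. Then $|\mathcal M\rho|_2,|\mathcal M'\lambda|_2\le\varepsilon$. Since $\lambda$ is traceless, $|\lambda-z|_2\ge|\lambda|_2$. Apply Proposition 7 to $\rho$, and to $(\lambda-z)/3$ for $|z|\le2$. For $C_2$ large, it gives
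$$s_{\lceil\delta N\rceil}(\rho)>\vartheta,\qquad s_{\lceil\delta N\rceil}(\lambda-z)>\vartheta.$$
For $|z|>2$ the second inequality is automatic.

By Proposition 8 and (4), the matrix $[\lambda,T]S\rho$ has more than $\delta N/2$ singular values above $\vartheta^C$. On the other hand,
$$Z_2-TZ_1=[\lambda,T]S\rho+T\lambda(S-W_1)\rho-\tfrac12T(S-W_1)\{\lambda,\rho\}.$$
The last two terms have total rank at most $2\zeta N$. So $Z_2-TZ_1$ has at least $\delta N/4$ singular values above $\vartheta^C$. Since $\|T\|\le\omega^{-C}$, we get $|Z_1|_2^2+|Z_2|_2^2\ge\vartheta^C$, after enlarging $C$.

Comparison with Lemma 6 yields
$$\mathbb P\big(\mathcal N(\mathcal M,\varepsilon)\ge\eta N^2\big)\le\varepsilon^2\eta^{-C_3\log(1/\omega)}+Ce^{-cN},$$
where we take $C_3\ge\kappa C_2$. Choose $\eta$ so that $\varepsilon=\eta^{C_3\log(1/\omega)}$. In the complexified ensemble we then have

$$\tfrac1n\mathbb E\,\mathcal N(\mathcal M,\varepsilon)\le C\eta+Ce^{-cN}.\tag{10}$$

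It remains to remove the complex noise. Put
$$\psi=\frac1n\sum_i\log\frac{s_i^2+4\varepsilon^4}{s_i^2+\varepsilon^4}.$$
Then
$$\log\tfrac52\cdot\frac{\mathcal N(\mathcal M,\varepsilon^2)}n\ \le\ \psi\ \le\ \log4\cdot\frac{\mathcal N(\mathcal M,\varepsilon)}n+3\varepsilon^2.$$

By the Cauchy–Binet formula, $\det(\mathcal M^\dagger\mathcal M+w^2)=\|P_w\|^2$, where $P_w$ lists the maximal minors of $\mathcal M$ stacked on $w$ times the identity. This is a polynomial of degree at most $2n$ in the noise, with norm at least $w^n$. Apply Lemma 5 with $w=2\varepsilon^2$ and with $w=\varepsilon^2$. It shows that $\mathbb E\psi$ in the original ensemble exceeds its complexified value by at most $4\eta$.

By (10), the original ensemble satisfies
$$\tfrac1n\mathbb E\,\mathcal N(\mathcal M,\varepsilon^2)\le C\varepsilon^{1/(C_3\log(1/\omega))}+Ce^{-cN}.$$
If the chosen $\eta$ exceeds $1/2$, this bound is trivial. Theorem 1 follows. ∎

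## 5 Global spectral features

We now deduce Theorem 2 by hermitization (see [11]) and relate the limit to the computation in [1].

### 5.1 Proof of Theorem 2

Fix $z$. Let $\mathcal M=(\mathcal L_N-z)|_{\mathcal K_0}$, with singular value distribution $\nu_N$. Let $\nu$ be the distribution of $|\mathsf L-z|$. For subgaussian entries, $\|H\|$ and $\|W_\ell\|$ have bounded moments and are bounded with probability tending to one [25, Section 4.4].

*Step 1: scales above $N^{-1/8}$.* For $0<w\le1$, put
$$F_w=\int\frac{w}{s^2+w^2}\,d\nu_N=\frac1{2n}\operatorname{Im}\operatorname{Tr}\left[\begin{pmatrix}0&\mathcal M\\ \mathcal M^\dagger&0\end{pmatrix}-iw\right]^{-1}.$$
The first two derivatives of $\mathcal M$ in one real coordinate have rank $O(N)$ and norm $O(\Lambda_*)$, where $\Lambda_*=1+\sum_\ell\|W_\ell\|$. The third derivative vanishes. So the first three derivatives of $F_w$ are $O(\Lambda_*^3w^{-4}/N)$.

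Replace the $O(N^2)$ coordinates by Gaussian ones, one at a time, as in [23]. The first two moments match, so each replacement changes $\mathbb EF_w$ by $O(N^{-5/2}w^{-4})$. The Efron–Stein inequality gives $\operatorname{Var}F_w\le Cw^{-8}/N$. Thus
$$\mathbb E\,|F_w-\mathbb E_{\rm Gauss}F_w|\le CN^{-1/2}w^{-4}.$$
Restriction to $\mathcal K_0$ is a change of bounded rank, so the hypothesis of (i) now gives $\nu_N\to\nu$ weakly in probability.

We also have
$$\tfrac12\nu_N([0,w])\le wF_w\le\nu_N([0,\sqrt w])+w.$$
Apply Theorem 1 to the Gaussian model, conditioning on the surplus jump operators and absorbing them into $\mathcal A$. We conclude that, for some $a>0$ and all admissible entries,

$$\mathbb E\,\nu_N([0,w])\le Cw^a\qquad(w\ge N^{-1/8}).\tag{11}$$

*Step 2: smaller scales.* Add independent GUE and Ginibre matrices, multiplied by $N^{-20}$, to $H$ and the $W_\ell$. Denote the new objects by tildes. Apply Theorem 1 conditionally on the original entries. On an event $\Omega_N$ of probability tending to one,
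$$\|\tilde{\mathcal M}-\mathcal M\|\le CN^{-20},\qquad\|\tilde{\mathcal M}\|\le C,\qquad s_n(\tilde{\mathcal M})\ge e^{-C\log^2N}.$$
With (11), this gives
$$\mathbb E\Big[1_{\Omega_N}\int_0^w|\log s|\,d\tilde\nu_N\Big]\le Cw^{a/2}+CN^{-a/8}\log^2N.$$
Hence $\frac1n\log|\det\tilde{\mathcal M}|\to\int\log s\,d\nu=U(z)$ in probability.

*Step 3: removing the added noise.* The determinant is a polynomial of degree at most $2n$ in the coordinates, and it is nonzero by Step 2. Pass from $\mathcal M$ to $\tilde{\mathcal M}$ one coordinate at a time.

In the current coordinate, the determinant has almost surely at most $2n$ roots, determined by the other coordinates. The current coordinate has density at most $C\sqrt N$. It therefore lies within $N^{-6}$ of a root with probability $O(N^{-7/2})$.

With probability tending to one, this happens at none of the $O(N^2)$ steps, and all increments are below $N^{-19}$. The total change of $\log|\det|$ is then $O(N^{-9})$. So $U_N(z)=\frac1n\log|\det\mathcal M|$ tends to $U(z)$ in probability, for every $z$.

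*Step 4: conclusion.* For smooth compactly supported $\varphi$,
$$\int\varphi\,d\varrho_N=\frac1{2\pi}\int U_N\,\nabla^2\varphi\,d^2z+O(N^{-2}).$$
On the event $\|\mathcal L_N\|\le C$, the functions $U_N$ are uniformly bounded in $L^2_{\rm loc}$. We may therefore pass to the limit in the integral, which proves the convergence in (i). The subsequence statement follows from a diagonal argument and the GNS construction.

Under the hypothesis of (ii), the Cauchy–Schwarz inequality shows that the expected normalized traces of words differ by $o(1)$. Apply (i) along subsequences.

For (iii), the normalized trace of the map $\rho\mapsto A\rho B$ is $(\frac1N\mathrm{Tr}A)(\frac1N\mathrm{Tr}B)$. Independent GUE matrices, and hence Ginibre matrices, are almost surely asymptotically free from each other and from any bounded deterministic family that converges in $*$-moments [24, Section 5.4]. This gives (3). ∎

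### 5.2 The ensemble with few channels

Up to tracelessness of the jump operators, the complex ensemble of [1], divided by $\sqrt N$, is (1) with $\mathcal A_N=0$, $\alpha=1$ and $\gamma=g_{\rm eff}^2/\sqrt r$.

Tracelessness is harmless. Write $W=W^\circ+y\mathbb 1$ with $W^\circ$ traceless, so that $y$ is of order $1/N$. Then
$$\mathcal D[W]=\mathcal D[W^\circ]+\mathcal C[H'],\qquad H'=\tfrac i2(\bar yW^\circ-yW^{\circ\dagger}).$$
The quantity $N\|H'\|_2^2$ is bounded in probability. By the Cameron–Martin formula, the shifted and unshifted GUE laws are mutually contiguous, so convergence in probability transfers.

Thus, for every fixed $r\ge1$ and $0<g_{\rm eff}<\infty$, the bulk density of that ensemble is the Brown measure of (3).

The computation in [1, 3] drops the recycling term. The next proposition says what it retains.

**Proposition 9.** *Let $\mathcal A_N=0$. Let $\varrho$ and $\varrho_0$ be the Brown measures of $\mathsf L$ in (3) and of $\mathsf L_0=-i(k\otimes1-1\otimes k^\dagger)$. Then $\int\varphi\,d\varrho\ge\int\varphi\,d\varrho_0$ for every smooth subharmonic $\varphi$ on $\mathbb C$, with equality for harmonic $\varphi$.*

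*Proof.* Put $\mathsf L_u=\mathsf L_0+u(\mathsf L-\mathsf L_0)$, with potential $U_u$ as in (2). Multiplying all $c_\ell$ by a phase in the first tensor factor preserves their distribution and fixes $k$. So $U_u=U$ for $|u|=1$.

The function $u\mapsto U_u(z)$ is subharmonic [10], whence $U\ge U_0$. For large $|z|$ it is harmonic near the closed unit disk, whence $U=U_0$ there. Therefore
$$\int\varphi\,d(\varrho-\varrho_0)=\frac1{2\pi}\int(U-U_0)\,\nabla^2\varphi\,d^2z.$$
Both claims follow. ∎

The no-jump density thus has the correct holomorphic moments. It gives lower bounds for the spreads of decay rates and of frequencies, called $X$ and $Y$ in [1].

## 6 Spectral gap

We prove Theorem 3 by turning Theorem 1 into a resolvent bound that holds for all $z$ away from the spectrum at once.

Let $\mathcal M=\mathcal L|_{\mathcal K_0}$, and work on the event $\|\mathcal M\|\le C_0$. For dyadic $d\in[e^{-2cN},1]$, put $\varepsilon_d=(d/N)^{C\log(1/\omega)}$ and
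$$E_d=\{z:\ |z|\le C_0+3,\ s_n(\mathcal M-z)\le\varepsilon_d\}.$$
For $C$ large and $c$ small, Theorem 1 bounds the expected area of $E_d$ by $C(d/N)^{10}$. By Markov's inequality, with probability at least $1-C/N$ every $E_d$ has area at most $(d/N)^9$.

Let $|z|\le C_0+2$ be at distance at least $2d$ from the spectrum. On the disk of radius $d$ about $z$, the logarithm of the resolvent norm is subharmonic. It is at most $n\log(C/d)$ there, because $s_n\ge|\det|/s_1^{n-1}$. The mean value inequality gives
$$\log\|(\mathcal M-z)^{-1}\|\le\log\frac1{\varepsilon_d}+\frac{(d/N)^9}{\pi d^2}\,n\log\frac Cd\le\log\frac1{\varepsilon_d}+1.$$

Given $t\le e^{cN}$, choose $d$ with $1/2<d(1+t)\le1$. Integrate $e^{tz}(z-\mathcal M)^{-1}$ around the boundary of
$$\{z:\ |z|\le C_0+2,\ \operatorname{Re}z\le-\Delta+2d\}.$$
This gives $\|e^{t\mathcal M}\|\le C\varepsilon_d^{-1}e^{-\Delta t}$. Finally, $\rho-\rho'$ is traceless, $\|\rho-\rho'\|_2\le2$, and $\|x\|_1\le\sqrt N\|x\|_2$. ∎

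Define the mixing time as the first time at which all trace distances have contracted by one half. It is always at least $(\log2)/\Delta$. If $\omega$ and $\Delta$ are at least $N^{-O(1)}$, then on the event of Theorem 3 it is $O(\log(1/\omega)\log N/\Delta)$.

For the chain of Section 1.1, noise of strength $N^{-10}$ in the Hamiltonian and in $J$ leaves the mixing time of order $N$. With high probability it therefore reduces the gap from $1/2$ to $O(\log^2N/N)$.

## 7 Conclusions

### 7.1 Summary of achievements

Complex Gaussian noise in a Hamiltonian and one jump operator, or in two jump operators, controls the small singular values of every Liouvillian of bounded norm.

At fixed noise strength and for admissible entries, the nonholomorphic Green's function therefore gives the true bulk density. That density depends only on limiting moments. It does not depend on the entry distribution or on bounded changes of rank $o(N^2)$. For polynomially small Gaussian noise, and a gap that is at least polynomially small, the gap determines the mixing time up to a factor $O(\log^2N)$.

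### 7.2 Open questions and future work

The density is characterized by (2) and (3), but we have no closed formula for it.

Three cases lie outside the proof. One is a single random jump operator without a random Hamiltonian. Another is the real ensemble of [1], in which complexification does not decouple $W$ from its transpose. The third is that of discrete entries.

The exponent in Theorem 1 is not optimized, and our estimates do not reach the scale of eigenvalue spacings. They therefore say nothing about the complex spacing ratios of [1].

## References

1. L. Sá, *Dissipation and decoherence for generic open quantum systems*, MSc thesis, arXiv:1911.02136.
2. L. Sá, P. Ribeiro, T. Prosen, J. Phys. A **53**, 305303 (2020).
3. T. Can, J. Phys. A **52**, 485302 (2019).
4. S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński, K. Życzkowski, Phys. Rev. Lett. **123**, 140403 (2019).
5. W. Tarnowski, I. Yusipov, T. Laptyeva, S. Denisov, D. Chruściński, K. Życzkowski, arXiv:2105.02369.
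6. M. Hontarenko, W. Tarnowski, S. Denisov, K. Życzkowski, arXiv:2610.19261.
7. W. Tarnowski, D. Chruściński, S. Denisov, K. Życzkowski, arXiv:2612.42745.
8. T. Haga, M. Nakagawa, R. Hamazaki, M. Ueda, Phys. Rev. Lett. **127**, 070402 (2021).
9. T. Mori, T. Shirai, Phys. Rev. Lett. **125**, 230604 (2020).
10. L. G. Brown, *Lidskii's theorem in the type II case*, in Geometric Methods in Operator Algebras (Longman, 1986).
11. C. Bordenave, D. Chafaï, Probab. Surveys **9**, 1 (2012).
12. P. Śniady, J. Funct. Anal. **193**, 291 (2002).
13. A. Guionnet, P. M. Wood, O. Zeitouni, Proc. Amer. Math. Soc. **142**, 667 (2014).
14. R. Shah, N. Srivastava, E. Zeng, arXiv:2411.19926.
15. N. Cook, A. Guionnet, J. Husson, Ann. Inst. H. Poincaré Probab. Stat. **58**, 2284 (2022).
16. Y. Han, arXiv:2606.01664.
17. B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, P. Zhong, arXiv:2611.12785.
18. Y. Han, arXiv:2611.20657.
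19. M. Rudelson, R. Vershynin, Adv. Math. **218**, 600 (2008).
20. M. Herman, Comment. Math. Helv. **58**, 453 (1983).
21. D. M. Kane, Comput. Complexity **20**, 389 (2011).
22. A. Schofield, Proc. London Math. Soc. **65**, 46 (1992).
23. S. Chatterjee, Ann. Probab. **34**, 2061 (2006).
24. G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).
25. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
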